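# Mean-Square Stabilization with Bounded Controls under Distance-Dependent Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when bounded controls can keep a linear plant mean-square bounded over a link whose success probability decays like $\|Hx\|^{-\beta}$ with the position $Hx$. The plant is stabilizable and observable, has spectral radius one and nondegenerate Gaussian noise, and $(A,H)$ is detectable. The actuator may store input sequences of any length. Let $\nu$ be the size of the largest unit-circle Jordan block, let $r$ be the rank of $H$ on the unit-circle modes, and put $\chi=(\nu-\frac12)\min\{\beta,r\}$. If $\chi<1$, a predictive controller succeeds for every positive control bound and radio range. If $\chi>1$, every controller, even an unconstrained one, almost surely loses the link for good. If $\chi=1$, a long range suffices and a short one does not, except when $\nu=1$ and $\beta=r=2$, where every range suffices. For the planar integrator with an integrable success probability we locate the threshold. Stabilization is possible if a sweep rate, determined by the link, the noise and the control bound, exceeds $\frac\pi2(29+6\sqrt6)\sqrt{\det\Sigma_w}$, where $\Sigma_w$ is the noise covariance. It is impossible if that rate is smaller.

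## 1 Introduction

Predictive controllers can hold a noisy, marginally stable plant near its set point with weak actuators and over poor channels. For Lyapunov stable plants, mean-square boundedness under any positive control bound was established in [2,3] and extended to output feedback in [4]. Saturated stochastic stabilization beyond Lyapunov stable plants, over perfect channels, is treated in [5]. Mishra, Chatterjee and Quevedo [1] allowed Bernoulli dropouts in both the sensor and the control channel. Their stability theorem covers Lyapunov stable plants, every positive control bound and all nonzero transmission probabilities.

In [1], as in most of the literature from [6] to [7], a packet is equally likely to arrive wherever the plant is. Vehicles and mobile sensors, two of the applications named in [1], do not have such links. Moreover, Gaussian noise eventually carries a plant with bounded inputs beyond any given distance, so feedback becomes scarce when it is most needed. It is therefore natural to ask how much of the guarantee survives path loss.

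Losses caused by a changing environment are modelled in [8] through a network state that carries no information about the plant. In [9] the success probability depends on the finitely many states of moving machinery and is positive in each of them, and sufficient conditions for safety are derived. Filter design under state-dependent losses is studied in [10]. We know of no earlier characterization of mean-square stabilizability under bounded controls when the success probability vanishes at infinity.

We use a smart sensor as in [1,11] and an actuator buffer as in [1,12]. When the buffer runs out, the actuator may *search* for the link instead of applying null control. This connects the problem with Pólya's recurrence theorem [13] and with search theory [14,15]. The proofs borrow self-similar coordinates from [16] and a change of measure from [17]. They also use the principle that the ground state is flat where an optimal potential of given mass is positive [18]. Our pigeonhole argument over scales is in the spirit of [19].

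The contributions, under the assumptions of Section 2 and with no limit on the buffer length, are as follows:

- We classify all plants of spectral radius one and all power-law links by a single index $\chi$ (Theorem 1). Jordan blocks are allowed and acknowledgements are not needed.
- For a link of bounded range and a Lyapunov stable plant, any range suffices on a line, a long range is needed in the plane, and no range suffices in three dimensions. With a nontrivial unit-circle Jordan block, no range suffices even on a line.
- Protocols that fall back to null control after a fixed number of losses, such as that of [1], fail whenever coverage is a bounded set of states (Proposition 2).
- For the planar integrator with an integrable success probability, we find the exact threshold for every control bound, leaving only the case of equality undecided (Theorem 3).

Section 2 states the problem and Section 3 describes the controller. The main results are in Sections 4 and 5, and examples are in Section 6. We conclude in Section 7. Proofs are collected in the Appendix.

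### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E[X;G]$ for $\mathbb E[X\mathbf 1_G]$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time, on the initial state or on the particular input sequence.

## 2 Problem Statement

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=\mathsf Cx_t+\varsigma_t,\tag{1}$$

with $x_t\in\mathbb R^d$ and applied control

$$u_t\in\mathbb U=\{v\in\mathbb R^m:\|v\|_\infty\le u_{\max}\}.\tag{2}$$

We assume the following throughout.

- **(A1)** $(A,B)$ is stabilizable, $(A,\mathsf C)$ is observable, and $A$ has spectral radius one.
- **(A2)** The vectors $x_0,w_t,\varsigma_t$ are independent centred Gaussians, and the noise covariances satisfy $\Sigma_w\succ0$ and $\Sigma_\varsigma\succ0$.
- **(A3)** The link is up at time $t$ if $\gamma_t:=\mathbf 1\{\omega_t\le p(x_t)\}$ equals one. The $\omega_t$ are i.i.d. uniform on $(0,1)$ and independent of the variables in (A2). The function $p$ is measurable, is not almost everywhere zero, and satisfies $\sup p<1$.

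A time with $\gamma_t=1$ is a *contact*. At a contact, the sensor's packet reaches the controller and the reply reaches the actuator. At other times nothing passes.

Let $\mathcal F_s$ be generated by $x_0$, $(w_j)_{j<s}$, $(\varsigma_j,\omega_j)_{j\le s}$ and an independent random seed.

**Definition.** A policy satisfying (2) is *admissible* if, for every $s$, there is an $\mathcal F_s$-measurable $\mathbb U$-valued sequence $(u^s_k)_{k\ge0}$ such that $u_{s+k}=u^s_k$ on the event $\{\gamma_{s+1}=\dots=\gamma_{s+k}=0\}$. It is *mean-square bounded* (MSB) if $\sup_t\mathbb E\|x_t\|^2<\infty$.

Admissibility says only that no data reach the actuator between contacts. Our impossibility results therefore cover arbitrary coding, acknowledgements and computation at the actuator.

Split $\mathbb R^d=X^o\oplus X^s$ into the invariant subspaces of the eigenvalues on and inside the unit circle. Write $x=x^o+x^s$, and define $A_o,A_s,B_o$ accordingly. Let $\nu$ be the size of the largest Jordan block of $A_o$. The position that determines the link quality is $Hx$.

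- **(A4)** $(A,H)$ is detectable.

Thus $r:=\dim H(X^o)\ge1$. We compare $p$ with the profile

$$p_{\beta,R}(x)=p_0\,\psi(\|Hx\|),\qquad \psi(s)=\min\{1,(R/s)^\beta\}.\tag{3}$$

Here $p_0\in(0,1)$ is fixed, $R>0$ is the range, and $\beta\in[0,\infty]$. The case $\beta=0$ is a Bernoulli link, and $\beta=\infty$ means $\psi=\mathbf 1_{[0,R]}$.

**Remark.** Suppose sensor and control packets are lost separately, as in [1]. Our positive results then apply with $p$ equal to the probability that both pass in the same slot. Our negative results apply with the probability that at least one passes.

**Problem Statement.** *Determine the plants, links and control bounds for which an admissible MSB policy exists, and construct one.*

## 3 Setup

### 3.1 Kalman filter

As in [1], the sensor knows the applied controls and runs the standard Kalman filter. Its estimate obeys

$$\hat x_{t+1}=A\hat x_t+Bu_t+\hat w_t,\qquad t\ge-1,\tag{4}$$

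with $\hat x_{-1}=0$, $u_{-1}=0$ and $\hat w_{-1}=\hat x_0$. The vectors $\hat w_t$ and the errors $e_t=x_t-\hat x_t$ do not depend on the controls. They are centred Gaussians with bounded covariances, and the $\hat w_t$ are mutually independent.

### 3.2 Plans

On receiving $\hat x_t$, the controller takes the least horizon $T\ge1$ for which the following quadratic program is feasible:

$$\min_{v_0,\dots,v_{T-1}\in\mathbb U}\ \sum_{j<T}\|v_j\|^2\quad\text{subject to}\quad A_o^T\hat x_t^o+\sum_{j<T}A_o^{T-1-j}B_ov_j=0.\tag{5}$$

It transmits the solution, which we call a *plan*. By Lemma 6 in the Appendix, such a horizon always exists. Our proofs use only feasibility, so the objective may be replaced by any convex quadratic cost.

### 3.3 Transmission protocol

A *lost-link sequence* is a random $\mathbb U$-valued sequence whose law is fixed offline. It uses no measurements.

**(TP)** The actuator plays each accepted plan to its end and ignores packets meanwhile. It then plays a fresh copy of the lost-link sequence until the next contact, when it accepts a new plan. At time $0$ it has no plan.

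## 4 Stability

Define

$$\chi=\left(\nu-\tfrac12\right)\min\{\beta,r\}.\tag{6}$$

We call the case $\nu=1$, $\beta=r=2$ *exceptional*.

**Theorem 1.** *Let (A1)–(A4) hold.*

*(i) Suppose $\chi<1$, or the case is exceptional. For every $u_{\max}>0$ and $R>0$ there is a lost-link sequence with which (TP) is MSB whenever $p\ge p_{\beta,R}$.*

*(ii) Suppose $\chi>1$ and $p\le p_{\beta,R}$. Under every admissible policy, even with $u_{\max}=\infty$, there are almost surely only finitely many contacts and $\|x_t\|\to\infty$. Moreover, $\mathbb E\|x_t\|^2\ge ct^{2\nu-1}$.*

*(iii) Suppose $\chi=1$ and the case is not exceptional. For every $u_{\max}>0$, the conclusion of (i) holds for all sufficiently large $R$. If $R$ is sufficiently small and $p\le p_{\beta,R}$, no admissible policy is MSB, even with $u_{\max}=\infty$.*

A proof is given in the Appendix. The index arises because $k$ steps without contact spread the position over a distance of order $k^{\nu-1/2}$, whatever the inputs. If $\chi>1$, the resulting contact probabilities are summable in $k$. In the stabilizable cases we make the contact rate exceed a large multiple of $1/k$, even after conditioning on the absence of earlier contacts.

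When $\beta(\nu-\frac12)<1$, the null sequence achieves this. With bounded coverage, a fixed fallback to null control is not enough.

**Proposition 2.** *Let (A1)–(A3) hold, let $p$ vanish outside a bounded set, and let $u_{\max}<\infty$. An admissible policy that applies $u_t=0$ whenever $\gamma_{t-N+1}=\dots=\gamma_t=0$, for some fixed $N$, is not MSB.*

In particular, the protocol of [1] fails for a scalar integrator over any link of bounded range, whereas (TP) succeeds.

## 5 The Threshold in the Plane

Let $A=I_2$, and suppose that the *coverage area* $\mathcal A=\int p(x)\,dx$ is finite. Write $\mathbb P^u_x$ for the law of the plant started at $x$ under a deterministic input sequence $u$. Put

$$\kappa_n=\sup_{u\in\mathbb U^n}\int_{\mathbb R^2}\mathbb P_x^u(\text{a contact occurs in }\{1,\dots,n\})\,dx.\tag{7}$$

The dynamics preserve Lebesgue measure, so $\kappa_n$ is subadditive and $\kappa_n\le n\mathcal A$. The *sweep rate* $\kappa=\lim\kappa_n/n=\inf\kappa_n/n$ is the largest area that can be newly searched per step. Set

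$$\kappa_\star=\frac\pi2\left(29+6\sqrt6\right)\sqrt{\det\Sigma_w}\approx68.64\sqrt{\det\Sigma_w}.\tag{8}$$

**Theorem 3.** *Let (A1)–(A3) hold with $A=I_2$ and $\mathcal A<\infty$.*

*(i) If $\kappa<\kappa_\star$, no admissible policy is MSB. Here $u_{\max}=\infty$ is allowed.*

*(ii) If $\kappa>\kappa_\star$ and $u_{\max}<\infty$, there are $R_1>0$ and a lost-link sequence for which the following policy is MSB: start a fresh copy of the sequence at time $0$ and at every contact with $\|y_t\|\le R_1$.*

**Corollary 4.** *In the setting of Theorem 3, if $\mathcal A<\kappa_\star$, no control bound suffices. If $\mathcal A>\kappa_\star$, there is $u_\star\in(0,\infty)$ such that an admissible MSB policy exists for $u_{\max}>u_\star$ and none exists for $u_{\max}<u_\star$.*

Proofs are given in the Appendix.

## 6 Examples

The following observations are direct consequences of the theorems.

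- **(O1)** A velocity-controlled vehicle has $A=H=I_r$. Over a link of bounded range, it can always be stabilized on a rail. On a floor it needs enough range and enough speed. In three dimensions it cannot be stabilized.
- **(O2)** For the same vehicle in three dimensions, the inverse-square law $\beta=2$ is critical.
- **(O3)** A force-controlled vehicle is a double integrator, so $\nu=2$. It cannot be stabilized if the success probability decays with position at a rate $\beta>2/3$, in any dimension.
- **(O4)** Let $A=I_2$ and $\Sigma_w=\sigma^2I_2$, with the Rayleigh-type profile $p(x)=p_0e^{-\|x\|^2/R^2}$. Then $\mathcal A=\pi p_0R^2$. Some finite control bound suffices if $R\sqrt{p_0}/\sigma$ exceeds $(29/2+3\sqrt6)^{1/2}\approx4.67$, and none suffices if it is smaller.

## 7 Epilogue

Under (A1)–(A4) and the profile (3), stabilizability for every control bound and every range holds exactly when $\chi<1$ or the case is exceptional. When $\chi=1$, we have located the threshold only for the planar integrator with finite coverage area, and the case $\kappa=\kappa_\star$ remains open. Our controllers store sequences of unbounded length. The corresponding classification for buffers of fixed length would be an interesting next step.

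## A Appendix

### A.1 Preliminaries

Choose a complex basis in which $A_o$ is a direct sum of blocks $\lambda\exp(S/8)$ with $|\lambda|=1$. The basis vectors of a block have *levels* $0,1,\dots$, and the nilpotent shift $S$ raises the level by one. On $X^s$ choose a basis with $\|A_s\|<1$, and give its vectors level $0$. If coordinate $i$ has level $k(i)$, put

$$|x|_t^2=\sum_it^{-2k(i)-1}|x^{(i)}|^2,\qquad t\ge1.$$

After a real change of coordinates we may assume $\|x\|=|x|_1$. Then $A_o$ is orthogonal when $\nu=1$. For $1\le t\le t'$ and $j\ge0$,

$$|x|_{t'}\le(t/t')^{1/2}|x|_t,\qquad |x|_t\le(t'/t)^{\nu-1/2}|x|_{t'},\qquad |A^jx|_t\le e^{j/(8t)}|x|_t.\tag{9}$$

The last bound follows from $|Sx|_t\le|x|_t/t$. Consequently $W_L=\sum_{j<L}A^{L-1-j}w_j$ satisfies $\mathbb E|W_L|_t^2\le CL/t$ for $L\le t$. The same holds with $\hat w$ in place of $w$.

Let $a_r(s)$ be the mean of $\psi(\|y\|)$ over the centred ball of radius $s$ in $\mathbb R^r$. Then $a_r(s)$ is nonincreasing and $s^ra_r(s)$ is nondecreasing. Since $\psi$ is nonincreasing, a random vector $Y\in\mathbb R^r$ satisfies

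$$\begin{aligned}\mathbb E\psi(\|Y\|)&\le C'a_r(s)&&\text{if its density is at most }Cs^{-r},\\ \mathbb E\psi(\|Y\|)&\ge c'a_r(s)&&\text{if its density is at least }cs^{-r}\text{ on }\{\|y\|\le cs\}.\end{aligned}\tag{10}$$

The constants $C',c'$ do not depend on $R$.

Fix $\Lambda$ such that $-\log(1-p)\le\Lambda p$. Let $\mathcal N_k$ be the event that there is no contact at times $1,\dots,k$. For an admissible policy and $f\ge0$,

$$\mathbb E[f(x_{s+k});\gamma_{s+1}=\dots=\gamma_{s+k}=0\mid\mathcal F_s]=\mathbb E^{u^s}_{x_s}[f(x_k);\mathcal N_k].\tag{11}$$

### A.2 Impossibility

**Proof of Theorem 1(ii) and the negative part of (iii).** Put $r'=r$ if $\nu=1$, and $r'=1$ otherwise. The covariance of $HW_k$ dominates $c\sum_{j<k}HA^j(HA^j)^\top$. We claim that it has $r'$ eigenvalues of size at least $ck^{2\nu-1}$.

For $\nu=1$ this holds because $A_o$ is orthogonal. For $\nu\ge2$, let $v$ be the level-zero vector of a longest block. Then $\lambda^{-j}j^{1-\nu}A^jv$ converges to an eigenvector, which $H$ does not annihilate by (A4). Hence the trace is at least $ck^{2\nu-1}$.

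Project $Hx_k$ on these $r'$ directions and apply (10). For $\beta\ne r'$, uniformly in $x$ and $u$,

$$\mathbb E_x^up(x_k)\le Ca_{r'}(k^{\nu-1/2})\le C\left(Rk^{1/2-\nu}\right)^{\min\{\beta,r'\}}=:\pi_k.\tag{12}$$

The same density bound gives $\mathbb E^u_x\log\|x_k\|^2\ge(2\nu-1)\log k-C$. Given the trajectory, $\mathcal N_k$ has probability $\prod_{j\le k}(1-p(x_j))$. Jensen's inequality therefore yields

$$\mathbb P^u_x(\mathcal N_k)\ge e^{-\Lambda\sum_{j\le k}\pi_j},\qquad \mathbb E^u_x[\|x_k\|^2;\mathcal N_k]\ge ck^{2\nu-1}e^{-\Lambda\sum_{j\le k}\pi_j}.\tag{13}$$

Suppose $\chi>1$. Decreasing $\beta$ slightly if necessary, we have $\beta\ne r'$ and $\sum\pi_k<\infty$. The moment bound follows from (11) and (13) with $s=0$. Given any $\mathcal F_s$, the probability that no further contact occurs is at least $c$. By Lévy's zero–one law, there are almost surely finitely many contacts.

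The estimate (12), with any $R'$ in place of $R$, also gives $\sum_k\mathbb P^u_x(\|Hx_k\|\le R')<\infty$. By Borel–Cantelli, for every $s$ the trajectory driven by $u^s$ diverges almost surely. The actual trajectory coincides with one of these from some time on, so $\|x_t\|\to\infty$.

Suppose $\chi=1$ and the case is not exceptional. Then $\beta\ne r'$ and $\pi_k=CR^{\min\{\beta,r'\}}/k$. For small $R$ we have $\Lambda\pi_k\le1/(2k)$, and (13) gives $\mathbb E\|x_k\|^2\ge c\sqrt k$. ∎

**Lemma 5.** *Suppose that an admissible policy satisfies $\mathbb E^{u^s}_{x_s}[\|x_k\|^2;\mathcal N_k]\ge\epsilon_k$ on $\{\gamma_s=1\}$ for all $s,k\ge1$, where $\epsilon_k\ge0$ and $\sum\epsilon_k=\infty$. Then it is not MSB.*

**Proof.** Suppose it is MSB. The vectors $x_s-w_{s-1}$ are independent of $w_{s-1}$ and have bounded second moments. Since $\Sigma_w\succ0$, it follows that $\mathbb P(\gamma_s=1)=\mathbb Ep(x_s)\ge c$. Decomposing according to the last contact and using (11) gives $\mathbb E\|x_t\|^2\ge c\sum_{1\le k<t}\epsilon_k$, a contradiction. ∎

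**Proof of Proposition 2.** Let $p$ vanish for $\|x\|>R$. Let $\xi$ be a unit vector with $\xi^*A=\lambda\xi^*$ and $|\lambda|=1$.

After a contact at $s$ we have $\|x_s\|\le R$. With conditional probability at least $c$, the next $N$ steps bring no contact and $\operatorname{Re}\xi^*x_{s+N}\ge R+1$.

On this event, stop $Z_k=\operatorname{Re}(\lambda^{-k}\xi^*x_{s+N+k})-R$ when it first becomes nonpositive. Before that time there is no contact and the input is zero, so the stopped process is a martingale. Hence $\mathbb E[Z_k;\text{not stopped}]\ge1$, and Cauchy–Schwarz gives $\mathbb E[\|x_{s+N+k}\|^2;\text{not stopped}]\ge1$. Lemma 5 applies with $\epsilon_k=c$ for $k\ge N$. ∎

### A.3 Stabilization

We present Lemmas 6–8 before the rest of the proof of Theorem 1.

**Lemma 6.** *For all large $n$, every $z\in X^o$ can be steered to zero by the noiseless system $(A_o,B_o)$ in $n+d$ steps, using inputs of norm at most $C|z|_n/\sqrt n$.*

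**Proof.** Let $P_\lambda$ be the spectral projections of $A_o$. For $0\le j<n$ and $0\le k<\nu$, put $f_{\lambda,k}(j)=\lambda^{-j}(j/n)^k$. Then

$$A_o^{-j}=\sum_{\lambda,k}f_{\lambda,k}(j)\frac{(-n/8)^k}{k!}S^kP_\lambda.$$

The Gram matrix $\frac1n\sum_jf_{\lambda,k}(j)\overline{f_{\lambda',k'}(j)}$ converges to the positive definite matrix $\mathbf 1\{\lambda=\lambda'\}/(k+k'+1)$. So the dual basis is uniformly bounded for large $n$. It expresses $S^kP_\lambda$ as a combination of the $A_o^{-j}$, $j<n$, with coefficients of modulus at most $Cn^{-k-1}$.

Now $z=\sum_{\lambda,k}S^kP_\lambda\zeta_k$ with $\|\zeta_k\|\le n^{k+1/2}|z|_n$. Taking real parts, we get $z=\sum_{j<n}A_o^{-j}z_j$ with $\|z_j\|\le C|z|_n/\sqrt n$.

Since $(A_o,B_o)$ is controllable, there are matrices $K_i$ with $\sum_{i<d}A_o^{-i-1}B_oK_i=I$. The inputs $u_t=-\sum_{i+j=t}K_iz_j$ satisfy $z+\sum_tA_o^{-t-1}B_ou_t=0$, as required. ∎

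Fix $\alpha=8\nu(\nu+1)$ and $b=2\alpha+2$. Let $\mathbb P_x$ refer to the plant started at $x$ and driven indefinitely by a lost-link sequence. Let $\tilde x_t=A^tx+W_t$ be the free response, and let $\phi_t$ be the $X^o$-component of the response to the inputs.

**Lemma 7.** *There are constants $K,C_0$, depending only on the plant, with the following property. Let $1\le t_0<t_1<\cdots$ be deterministic times with $t_{i+1}\le2t_i$. Suppose that whenever $|\tilde x_{t_i}|_{t_i}\le K$, the conditional probability of a contact in $(t_i,t_{i+1}]$, given the past, is at least $C_0(t_{i+1}-t_i)/t_i$. Then*

$$\mathbb P_x(\mathcal N_n)\le C(1+|x|_l^2)^b\,(l/n)^\alpha\qquad\text{for all }x\text{ and }l,n\ge1.\tag{14}$$

**Proof.** Put $\Phi(t,x)=t^\alpha(1+|x|_t^2)^b$. Let $\delta=L/t\le1$ and $y=|x|_t^2$. By (9), $y':=|A^Lx|^2_{t+L}\le(1+\delta)^{-1/2}y$. Expanding the $b$-th power, in which the terms odd in $W_L$ have mean zero, gives

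$$\mathbb E\left(1+|A^Lx+W_L|_{t+L}^2\right)^b\le(1+y')^b+C\delta(1+y)^{b-1}.$$

Also $(1+\delta)^\alpha(1+y')^b\le(1+\delta)^{-1}(1+y+\delta)^b$. Hence, for suitable $K$ and $C_0$,

$$\begin{aligned}\mathbb E\Phi(t+L,A^Lx+W_L)-\Phi(t,x)&\le\delta t^\alpha\left[C(1+y)^{b-1}-\tfrac12(1+y)^b\right]\\&\le C_0\delta t^\alpha\mathbf 1\{|x|_t\le K\}.\end{aligned}$$

Since $\Phi(t+L,\cdot)\ge t^\alpha$, the hypothesis makes $\Phi(t_i,\tilde x_{t_i})\mathbf 1_{\mathcal N_{t_i}}$ a supermartingale.

The first $t_i\ge l$ is at most $Cl$. By (9), the supermartingale has mean at most $Cl^\alpha(1+|x|_l^2)^b$ at that time. If $n<t_i$, then (14) is trivial. Otherwise, evaluate the supermartingale at the last $t_j\le n$, which is at least $n/2$. ∎

**Lemma 8.** *In the cases of Theorem 1(i), and in those of (iii) for large $R$, there is a lost-link sequence with $|\phi_t|_t\le C$ for all $t\ge1$ that satisfies (14) whenever $p\ge p_{\beta,R}$.*

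**Proof.** *The null sequence.* Take $t_{i+1}=t_i+1$. If $|\tilde x_t|_t\le K$, then $\|Hx_{t+1}\|\le Ct^{\nu-1/2}$ with probability at least $\frac12$. A contact thus has probability at least $\frac12p_0\psi(Ct^{\nu-1/2})$. For large $t$ this exceeds $C_0/t$ if $\beta(\nu-\frac12)<1$, or if $\beta(\nu-\frac12)=1$ and $R$ is large. Lemma 7 applies.

*A search sequence.* The remaining cases have $\nu=1$ and $r\le2$. Since $A_o$ is orthogonal and $(A_o,B_o)$ is controllable, there is $v>0$ such that any $d$ consecutive inputs in $\mathbb U$ can change $A_o^{-t}\phi_t$ by any prescribed vector of norm at most $v$. Call this a *move*.

Apply null inputs until a large time $t_0$. For a stage beginning at time $t$, let $h=\lceil K\sqrt t/v\rceil$. Draw $\xi$ and $\vartheta$ independently and uniformly from the balls of radii $4vh$ and $v$ in $X^o$. Go to $\xi$ in $4h$ moves, make $h$ moves equal to $\vartheta$, and return to zero in $5h$ moves. The stage has length $L=10dh\le t$, and $\|\phi_j\|\le C\sqrt j$ throughout. To apply Lemma 7, it suffices to have a contact probability of at least $C_1/h$ when $\|\tilde x_t\|\le K\sqrt t$, where $C_1$ does not depend on $R$.

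Let $j_i$ be the time at which the $i$-th $\vartheta$-move ends. Write

$$x_{j_i}=A_o^{j_i}(\xi+i\vartheta+n_i)+m_i+w_{j_i-1},\qquad n_i\in X^o,\quad m_i\in X^s.$$

Here $n_i$ depends only on $\tilde x_t$ and $w_t,\dots,w_{j_i-2}$. The response of the stable part to the inputs is bounded. So for large $t$ there is an event of probability at least $\frac12$, determined by these noises, on which $\|n_i\|\le2vh$ and $\|m_i\|\le C_2$. Define

$$E_i=\left\{\omega_{j_i}\le p_0\psi\big(2\|HA_o^{j_i}(\xi+i\vartheta+n_i)\|\big)\right\}\cap\left\{\|H(m_i+w_{j_i-1})\|\le R/2\right\}.$$

Since $\psi(s+R/2)\ge\psi(2s)$, the event $E_i$ implies a contact.

The number $\eta_R=\inf_{\|z\|\le C_2}\mathbb P(\|H(z+w_0)\|\le R/2)$ is positive and nondecreasing in $R$. Integrating over $w_{j_i-1}$ and then over $\xi$, we obtain from (10)

$$c\,\eta_R\,a_r(h)\le\mathbb P(E_i)\le Ca_r(h).$$

The density of $(\xi+i\vartheta,\vartheta)$ is at most $C$ times that of independent uniform vectors on balls of radii $5vh$ and $v$. Conditioning on the noise and applying (10) twice gives $\mathbb P(E_i\cap E_{i+k})\le Ca_r(h)a_r(k)$. By the second moment inequality,

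$$\mathbb P\Big(\bigcup_{i\le h}E_i\Big)\ge\frac{c\,\eta_R^2\,h\,a_r(h)}{1+\sum_{k\le h}a_r(k)},\tag{15}$$

with $c$ independent of $R$. There are three cases.

- If $r=1$, we may take $\beta=\infty$. Then $a_1(s)=\min\{1,R/s\}$, and (15) is at least $c_R/\log h$.
- If $r=\beta=2$, then $a_2(s)=(R/s)^2(1+2\log(s/R))$ for $s\ge R$, and (15) is at least $c_R(\log h)/h$.
- If $r=2$ and $R\ge1$, we may take $\beta=\infty$. Then (15) is at least $cR/h$ for $h\ge R$.

For large $t_0$, each bound exceeds $C_1/h$, provided $R$ is large in the last case. ∎

**Proof of Theorem 1(i) and the positive part of (iii).** Use (TP) with the sequence of Lemma 8. A *cycle* begins at a time $\sigma$ when a plan is accepted. It consists of that plan, of length $T$, followed by a *wait* until the next contact. The initial cycle has $\sigma=-1$ and $T=1$.

Put $D(s,s')=\sum_{i=s}^{s'-1}A_o^{s'-1-i}\hat w_i^o$. By (4) and (5), throughout the wait and at its end,

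$$\hat x^o_{\sigma+T+j}=D(\sigma,\sigma+T+j)+\phi_j.\tag{16}$$

Fix $t\ge0$. For a large power of two $n$, put $J_n=[t-2n,t]\cap[-1,\infty)$ and $l_n=\lceil n^{1-1/(4\nu)}\rceil$. Call $n$ *regular* if the following hold.

- **(R1)** For all $s<s'$ in $J_n$, we have $|D(s,s')|_{s'-s}\le\log n$ and $\|e_{s'}\|+\|x^s_{s'}\|\le\log n$.
- **(R2)** Every wait that begins at a time $s\in J_n$ with $|x_s|_{4l_n}\le\log^2n$ lasts at most $n/8$ steps.

Each vector in (R1) is a bounded term plus a Gaussian with bounded second moment in the stated norm. So (R1) fails with probability at most $Cn^2e^{-c\log^2n}$. By (14) and a union bound over $s$, (R2) fails with probability at most $Cn(\log n)^{4b}n^{-2\nu-2}$. Uniformly in $t$, therefore,

$$\mathbb P(n\text{ is not regular})\le Cn^{-2\nu-1/2}.\tag{17}$$

Let $\mathsf P(n)$ be the statement that some cycle has $\sigma\ge t-2n$, $\sigma+T\le t-n$ and $T\le4l_n$. We show that, for large regular $n$, $\mathsf P(n)$ implies $\mathsf P(n/2)$.

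Consider any later cycle that begins by time $t$. By (16) and (R1), it starts with $|\hat x^o|_{2n}\le C\log n$. By (9), $|\hat x^o|_{l_n}/\sqrt{l_n}\le Cn^{-1/4}\log n$. Lemma 6 then bounds its plan length by $2l_n\le n/8$.

Hence, for the given cycle and all later ones, a wait that begins by time $t$ begins with $|x|_{4l_n}\le C\log n$. By (R2) it lasts at most $n/8$ steps. The first later cycle with $\sigma\ge t-n$ thus has $\sigma\le t-3n/4$ and $T\le2l_n\le4l_{n/2}$. This proves $\mathsf P(n/2)$.

Now suppose that all powers of two from $n$ upward are regular. If $n\le t$, the initial cycle verifies $\mathsf P(n')$ for the largest power of two $n'\le t$, and induction gives $\mathsf P(n)$. If $n>t$, the initial cycle itself begins in $J_n$. In either case, some cycle begins at a time $\sigma\in J_n$ and completes its plan by time $t$.

So $\hat x_t^o$ equals $D(\sigma,t)$ plus the response to at most $2n$ bounded inputs. This gives $|\hat x^o_t|_{2n}\le C\sqrt n$, and hence $\|x_t\|\le Cn^\nu$ by (9) and (R1). By (17),

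$$\sup_t\mathbb P(\|x_t\|>Cn^\nu)\le Cn^{-2\nu-1/2}$$

for all large powers of two $n$. Therefore $\sup_t\mathbb E\|x_t\|^2<\infty$. ∎

### A.4 The planar threshold

A linear change of coordinates scales $\kappa$, $\mathcal A$ and $\kappa_\star$ by the same factor, so assume $\Sigma_w=I_2$. Extend $W$ to a standard Brownian motion. Under deterministic inputs, $x_j=q_j+W_j$ for a path $q$ with increments in $B\mathbb U$. Call such a path *feasible*.

For $y\in\mathbb R^2$ put $s=\|y\|^2/2$, and let $s_0=4+\sqrt6$. Define

$$g(y)=\begin{cases}(s_0^2-4s_0+2)\,e^{(s-s_0)/2},&s\le s_0,\\ s^2-4s+2,&s>s_0,\end{cases}\qquad V(y)=\frac{10-s}4\,\mathbf 1\{s\le s_0\}.$$

Because $s_0^2-8s_0+10=0$, the function $g$ is $C^1$. It is positive and smooth off a circle, with locally bounded second derivatives, so Itô's formula applies to it. Also $\|\nabla\log g(y)\|\le C/(1+\|y\|)$.

On functions of $s$, the operator $\mathcal L=\frac12\Delta-\frac12y\cdot\nabla$ equals $s\partial_s^2+(1-s)\partial_s$. Direct calculation gives

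$$\mathcal Lg+2g=Vg,\qquad\int V=2\pi\int_0^{s_0}\frac{10-s}4\,ds=\kappa_\star.\tag{18}$$

Let $\mu$ be the probability density proportional to $e^{-s}g^2$. It is constant for $s\le s_0$. It decreases for $s>s_0$, where $\partial_s\log g<\frac12$. With $\bar\mu=\max\mu$, we therefore have

$$\int V\mu=\bar\mu\kappa_\star.\tag{19}$$

The converse needs a logarithmic version of (7). Let $\mathbb M$ denote integration over the walk $Z_j=Z_0+W_j$ and the $\omega_j$, with $Z_0$ distributed according to Lebesgue measure. Fix a feasible path $q$. For an integer interval $I=(t,t+n]$, let $X_I$ indicate that $\omega_j\le p(q_j+Z_j)$ for some $j\in I$. Put

$$h_I=\mathbb E[X_I\mid Z_t,Z_{t+n}],\qquad\ell_I=-\log(1-h_I),\qquad\Pi_I=\sum_{j\in I}\mathbb E[p(q_j+Z_j)\mid Z_t,Z_{t+n}].$$

Then $\mathbb M[h_I]\le\kappa_n$ and $\mathbb M[\Pi_I]=n\mathcal A$. Jensen's inequality gives $\ell_I\le\Lambda\Pi_I$. Together with the Markov property, it also shows that $\mathbb M[\ell_I]$ is subadditive when $I$ is cut into subintervals.

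**Lemma 9.** *For every $\varepsilon>0$ there is $N$ such that $\mathbb M[\ell_I]\le(\kappa+\varepsilon)N$ for all feasible paths and all intervals $I$ of length $N$.*

**Proof.** Take small $\theta,\delta>0$ with $1/\delta$ an integer. Let $M$ be a multiple of $1/\delta$ with $\mathcal A/(\pi\delta M)\le\theta/6$. Cut an interval $I$, whose length $n$ is a multiple of $M$, into equal parts $I_1,\dots,I_M$. Define the *overlap*

$$\Delta_I=\sum_i\mathbb M[X_{I_i}]-\mathbb M[X_I]=\mathbb M\Big[\Big(\sum_iX_{I_i}-1\Big)_+\Big].$$

Call $I_i$ *central* if $\delta M<i\le(1-\delta)M$. Split $\Pi_I=\Pi^c+\Pi^e$ into the contributions of the central and the other parts. Then $\mathbb M[\Pi^e]=2\delta n\mathcal A$.

Given the values of $Z$ at the ends of $I$, its value $j$ steps into $I$ has density at most $\frac1{2\pi}\big(\frac1j+\frac1{n-j}\big)$. Hence $\Pi^c\le\mathcal A(1+\log(1/\delta))$. For central $i$, the conditional probability $f_i$ that $X_{I_i}=1$ is at most $\mathcal A/(\pi\delta M)\le\theta/6$.

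Let $G$ be the set of end values for which $\sum_{i\text{ central}}f_i>\theta$. On $G$, at least three central parts have $f_i\ge\theta/(2M)$. Two of them, $I_i$ and $I_{i'}$, are not adjacent.

Given the end values of $I$, centre the four end values of these two parts and divide by $\sqrt n$. Their joint law is a nondegenerate Gaussian that depends only on $M,i,i'$. The product of the laws of the two pairs is absolutely continuous with respect to it. Under the product law, the $[0,1]$-valued function $h_{I_i}h_{I_{i'}}$ has mean at least $\theta^2/(4M^2)$. Under the joint law it therefore has mean at least some $c_1=c_1(\theta,M)>0$. By the Markov property, this mean is the conditional probability that $X_{I_i}=X_{I_{i'}}=1$. Thus $c_1\mathbb M(G)\le\Delta_I$.

Outside $G\cup\{\Pi^e>\theta\}$ we have $h_I\le2\theta$, and so $\ell_I\le h_I/(1-2\theta)$. On that set we use $\ell_I\le\Lambda(\Pi^c+\Pi^e)$. This gives

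$$\mathbb M[\ell_I]\le\frac{\kappa_n}{1-2\theta}+\Lambda\mathcal A\Big(1+\log\frac1\delta\Big)\Big(\frac{\Delta_I}{c_1}+\frac{2\delta n\mathcal A}\theta\Big)+2\Lambda\delta n\mathcal A.$$

Choose first $\theta$ and $n_0$, and then $\delta$, so that

$$\mathbb M[\ell_I]\le(\kappa+\varepsilon/2)n+C\Delta_I\qquad\text{for }n\ge n_0.\tag{20}$$

Let $N=n_0M^J$. Partition an interval of length $N$ into intervals of length $n_0M^j$, for each $j=1,\dots,J$. The overlaps of all these intervals telescope to at most $N\mathcal A$. For some $j$ they therefore sum to at most $N\mathcal A/J$. Summing (20) over that partition and using subadditivity proves the lemma for large $J$. ∎

**Proof of Theorem 3(i).** By Lemma 9, choose $N$ such that $\mathbb M[\ell_I]\le\kappa_\star N$ for all intervals of length $N$. Fix a feasible path and a positive multiple $k$ of $N$. Conditioning on $W_N,W_{2N},\dots,W_k$ gives

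$$\mathbb E[\|x_k\|^2;\mathcal N_k]=\mathbb E\Big[\|x_k\|^2\exp\Big(-\sum_I\ell_I\Big)\Big].\tag{21}$$

The sum runs over $I=(t,t+N]$ with $t=0,N,\dots,k-N$, and $\ell_I$ is evaluated at $(W_t,W_{t+N})$.

Put $F(t,z)=t^2g(z/\sqrt t)$. By (18), $(\partial_t+\frac12\Delta)F=t^{-1}V(z/\sqrt t)F$. Moreover,

$$\|\nabla_z\log F\|\le C/\sqrt t,\qquad|\partial_t\log F|\le C/t.\tag{22}$$

Define a probability measure $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb P}=\frac{g(W_N/\sqrt N)^2}{\mathbb E\,g(W_1)^2}\cdot\frac{F(k,W_k)}{F(N,W_N)}\exp\Big(-\int_N^kV(W_t/\sqrt t)\frac{dt}t\Big).$$

By Girsanov's theorem, $W$ has drift $\nabla\log F$ under $\mathbb Q$ after time $N$. In logarithmic time, $W_t/\sqrt t$ then has generator $\frac12\Delta+\frac12\nabla\log\mu\cdot\nabla$. It starts with density $\mu$, so it has density $\mu$ for all $t\in[N,k]$. By (19) and the boundedness of $\mu$,

$$\mathbb E_{\mathbb Q}\log\frac{d\mathbb Q}{d\mathbb P}=(2-\bar\mu\kappa_\star)\log k+O(1),\qquad\mathbb E_{\mathbb Q}\log\|x_k\|^2\ge\log k-C.\tag{23}$$

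Consider $I=(t,t+N]$ with $t\ge N$. Under $\mathbb Q$, the density of $W_t$ is at most $\bar\mu/t$. By (22) and $V\ge0$, the likelihood ratio over $I$ is at most $\Xi=\exp\big(C(N+\|W_{t+N}-W_t\|)/\sqrt t\big)$. Since $\Xi$ depends only on an increment,

$$\mathbb M[\ell_I(\Xi-1)]\le\Lambda\mathbb M[\Pi_I(\Xi-1)]=\Lambda N\mathcal A\,\mathbb E[\Xi-1]\le C/\sqrt t.$$

Hence $\mathbb E_{\mathbb Q}\ell_I\le(\bar\mu/t)(\kappa_\star N+C/\sqrt t)$. The first interval contributes at most $\Lambda N$. Therefore

$$\sum_I\mathbb E_{\mathbb Q}\ell_I\le\bar\mu\kappa_\star\log k+C.\tag{24}$$

Rewrite (21) as an expectation under $\mathbb Q$ and apply Jensen's inequality. By (23) and (24), $\mathbb E[\|x_k\|^2;\mathcal N_k]\ge c/k$, uniformly in the initial state and the inputs. The sum over multiples of $N$ diverges, so Lemma 5 applies. ∎

**Proof of Theorem 3(ii).** *Step 1: reduction to Gaussian tails.* Contacts with $\|y_t\|\le R_1$ form a link with profile

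$$\tilde p(x)=p(x)\,\mathbb P(\|\mathsf Cx+\varsigma_0\|\le R_1).$$

Since $\mathsf C$ has rank two, $\tilde p$ has Gaussian tails. Its sweep rate is at least $\kappa-\int(p-\tilde p)$, which exceeds $\kappa_\star$ for large $R_1$. We may thus assume that $p$ has Gaussian tails and that every contact restarts the sequence.

*Step 2: a Lyapunov function.* For $0<\varepsilon<1$, put $\Psi(t,z)=t^{2+\varepsilon/2}g(z/\sqrt t)^{1+\varepsilon}$. By (18), at $y=z/\sqrt t$,

$$\frac{t(\partial_t+\frac12\Delta)\Psi}\Psi=(1+\varepsilon)V-\frac{3\varepsilon}2+\frac{\varepsilon(1+\varepsilon)}2\|\nabla\log g\|^2\le(1+\varepsilon)V+C\varepsilon\mathbf 1_{\mathcal B}-\varepsilon.$$

Here $\mathcal B$ is a disc, and neither $\mathcal B$ nor $C$ depends on $\varepsilon$. Since $\kappa>\int V$, for small $\varepsilon$ there is a compactly supported Lipschitz probability density $\rho$ such that

$$(\partial_t+\tfrac12\Delta)\Psi\le t^{-1}\big(\kappa\rho(z/\sqrt t)-\varepsilon\big)\Psi.\tag{25}$$

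The bounds (22) also hold for $\Psi$.

*Step 3: the lost-link sequence.* Apply null inputs until a large time $t_0$, and then proceed in stages. For a stage beginning at time $t$, let $n=\lceil t^{0.4}\rceil$ and $J=2\lceil t^{0.2}\rceil$.

Choose a feasible path $q_1=0,q_2,\dots,q_n$ whose integral in (7) is at least $\kappa n-1$. The reversed path is feasible because $\mathbb U=-\mathbb U$. It has the same integral because the walk is reversible with respect to Lebesgue measure.

Independently draw $Y$ with density $\rho$, and $\xi_1,\dots,\xi_J$ uniformly from the disc of radius $t^{0.35}$. In its $i$-th *block*, the input response $\phi$ traces the path $q$ translated by $\xi_i-\sqrt t\,Y$, forwards for odd $i$ and backwards for even $i$.

Moving between consecutive blocks takes $O(t^{0.35})$ steps. Reaching the first block and finally returning to $\phi=0$ take $O(\sqrt t)$ steps. Pad these transfers to deterministic lengths. The stage then has length $L=(1+o(1))Jn$, which is of order $t^{0.6}$, and $\|\phi\|\le C\sqrt t$ throughout.

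*Step 4: the contact probability.* Let the stage begin at state $z$, and let $X_i$ indicate a contact in block $i$. All $o(1)$ terms below are uniform in $z$ as $t\to\infty$.

We have $\mathbb E[X_i\mid Y]=f_i(z-\sqrt t\,Y)$ for a function $f_i$ with $\int f_i\ge\kappa n-1$. A union bound over the times of the block gives $\int\|y\|f_i(y)\,dy\le Cnt^{0.4}$. Since $\rho$ is Lipschitz,

$$\mathbb EX_i=\frac1t\int f_i(y)\,\rho\Big(\frac{z-y}{\sqrt t}\Big)dy\ge\frac nt\big(\kappa\rho(z/\sqrt t)-o(1)\big).$$

For $i\ne i'$, take a union bound over pairs of times and integrate first over $\xi_{i'}$ and then over $Y$. This gives $\mathbb E[X_iX_{i'}]\le Cn^2t^{-0.7}t^{-1}$. The sum over all pairs is $O(L^2t^{-1.7})=o(L/t)$. By Bonferroni's inequality,

$$\mathbb P(\text{contact in the stage})\ge\frac Lt\big(\kappa\rho(z/\sqrt t)-o(1)\big).\tag{26}$$

*Step 5: conclusion.* The stage ends at $z+W_L$. Itô's formula, (22) for $\Psi$, and (25) give

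$$\mathbb E\Psi(t+L,z+W_L)\le\Psi(t,z)\Big[1+\frac Lt\big(\kappa\rho(z/\sqrt t)-\varepsilon+o(1)\big)\Big].$$

The event $\|W_L\|\le t^{0.4}$ fails with probability $o(L/t)$. On it, $\Psi(t+L,z+W_L)\ge(1-o(1))\Psi(t,z)$. Subtracting the contribution of (26), we obtain for $t\ge t_0$

$$\mathbb E[\Psi(t+L,z+W_L);\text{no contact in the stage}]\le\Psi(t,z).$$

At every stage boundary $t$, it follows that $\mathbb E_x[\Psi(t,x_t);\mathcal N_t]\le C(1+\|x\|)^8$. Moreover, $t+\|z\|^2\le Ct^{-1-\varepsilon/2}\Psi(t,z)$. Within a stage, the conditional second moment of the state is at most $C(t+\|x_t\|^2)$. Hence for all $k\ge0$,

$$\mathbb E_x[\|x_k\|^2;\mathcal N_k]\le C(1+\|x\|)^8(1+k)^{-1-\varepsilon/2}.$$

Decomposing according to the last restart gives

$$\mathbb E\|x_t\|^2\le C\,\mathbb E(1+\|x_0\|)^8+C\sum_{s=1}^t\mathbb E\big[p(x_s)(1+\|x_s\|)^8\big](1+t-s)^{-1-\varepsilon/2}.$$

This is bounded uniformly in $t$, because $p(x)(1+\|x\|)^8$ is bounded. ∎

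**Proof of Corollary 4.** The first claim follows from $\kappa\le\mathcal A$. Existence of an admissible MSB policy is monotone in $u_{\max}$. It therefore suffices to show that $\kappa\to\mathcal A$ as $u_{\max}\to\infty$, and that $\kappa\to0$ as $u_{\max}\to0$.

For the first limit we may truncate $p$ to bounded support, since $\kappa$ is monotone in $p$. Using a constant velocity $v\in B\mathbb U$, Bonferroni's inequality gives

$$\kappa\ge\mathcal A-\sum_{k\ge1}\int p(x)\,\mathbb E\,p(x+kv+W_k)\,dx.$$

The sum tends to zero as $\|v\|\to\infty$.

For the second limit, let $\kappa_n^0$ be the integral in (7) under null inputs. Translation is continuous in $L^1$, so $\kappa_n\to\kappa_n^0$ as $u_{\max}\to0$ for each fixed $n$. Decomposing according to the last contact gives

$$\kappa_n^0=\sum_{k=0}^{n-1}\int p(x)\,\mathbb P^0_x(\mathcal N_k)\,dx.$$

The planar Gaussian walk visits every set of positive measure infinitely often, so $\mathbb P_x^0(\mathcal N_k)\to0$ and $\kappa^0_n=o(n)$. The bound $\kappa\le\kappa_n/n$ completes the proof. ∎
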